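\documentclass[]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage{enumerate}
\usepackage{xspace}

\newcommand{\ms}{\eqref{eq:ms}\xspace}
\newcommand{\T}{\mathrm{T}}
\newcommand{\fp}[2]{\frac{\partial #1}{\partial #2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\Sym}{Sym}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Relative degree versus relative half-degree\\ of mechanical control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We compare the relative degree $\rho$ of a configuration output of a mechanical control system with its relative half-degree $\nu$, which is the relative degree of the associated first-order (virtual) system. This answers a question of Nowicki and Respondek. We find all possible pairs $(\rho,\nu)$. Once both numbers exceed two they are unrelated, and the inequality $\rho\leq2\nu$ fails even for Lagrangian systems with positive definite kinetic energy and potential forces. In that class, a system and its virtual system can have linear input-output maps with prescribed strictly proper rational transfer matrices $W_1(s^2)$ and $W_2(s)$ if and only if $W_1-W_2=O(s^{-3})$. In contrast, we prove that $\rho\leq 2\nu$ holds if the kinetic energy metric is flat and positive definite and both the uncontrolled and the control forces are potential. Examples show that none of these four assumptions can be dropped.

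\section{Introduction}

In this paper, we determine how much the virtual system of a mechanical control system can tell about the input-output structure of the system itself. With a mechanical system $\nabla_{\dot x}\dot x=e(x)+\sum_r g_r(x)u_r$, $y=h(x)$, Nowicki and Respondek \cite{NR} associate the virtual system $\dot x=e(x)+\sum_r g_r(x)u_r$, $y=h(x)$, and call its relative degrees $\nu_\ell$ the relative half-degrees. They prove that input-output linearization and decoupling by mechanical transformations (the MIOLD-problem) is possible around $x_0$ if and only if
\begin{enumerate}
\item[(MR1)] the decoupling matrix of the virtual system is invertible at $x_0$;
\item[(MR2)] $\nabla(dL_e^qh_\ell)=0$ for every output $h_\ell$ and $0\leq q\leq\nu_\ell-2$.
\end{enumerate}
In that case the classical relative degrees are $\rho_\ell=2\nu_\ell$. In the conclusions of \cite{NR} they ask how $\rho_\ell$ and $\nu_\ell$ compare in general. Their Example~1 exhibits the pairs $(\rho_\ell,\nu_\ell)=(2,1)$, $(3,2)$, $(4,2)$. One may therefore expect that $\rho_\ell\leq2\nu_\ell$ always holds: the velocity terms open additional paths from the input to the output, and it is hard to see how they could close a path that exists in the virtual system. We study the following questions:
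\begin{enumerate}[Q1.]
\item Which part of the input-output map of a mechanical system is determined by that of its virtual system?
\item Which pairs $(\rho_\ell,\nu_\ell)$ occur?
\item How many of the equations (MR2) are needed to bound $\rho_\ell$ in terms of $\nu_\ell$?
\item Is there a natural class of systems for which $\rho_\ell\leq2\nu_\ell$ holds without (MR2)?
\end{enumerate}

Theorem~\ref{thm:ind} answers Q1 for linear input-output maps with rational transfer matrices. The first two Markov parameters of the two systems coincide, and all the others can be prescribed independently. Theorem~\ref{thm:pairs} answers Q2. Apart from the three pairs above, the pairs that occur are exactly those with $3\leq\rho_\ell,\nu_\ell\leq\infty$. Both constructions use Lagrangian systems with positive definite kinetic energy and potential forces only. Corollary~\ref{cor:mr2} answers Q3: the last equation of (MR2) can be omitted, but not the last two. Theorem~\ref{thm:flat} answers Q4. The inequality holds if the metric is flat and positive definite and all forces are potential, however nonlinear the potentials and the outputs are.

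We know of no comparison of $\rho_\ell$ and $\nu_\ell$ going beyond \cite{NR}; a companion question for systems without outputs is raised in \cite{tac}. For potential forces the virtual system is a gradient system, and the analogy between gradient and Hamiltonian control systems is an old theme \cite{crouch,vds,csc}. Those works, as well as the work on Hamiltonian decoupling \cite{hs}, concern outputs collocated with the inputs, which in our setting give the pair $(2,1)$. Our examples are related to the fact that a control system can carry several mechanical structures, see \cite{rr,rr2}. Other classical ingredients are credited where they are used.

In Section~\ref{sec:PF}, we define both degrees and give a first counterexample. In Section~\ref{sec:MS}, we describe the Lagrangian systems that we work with. Section~\ref{sec:main} contains the main results and their proofs. In Section~\ref{sec:ex}, we show that every assumption of Theorem~\ref{thm:flat} is needed, and that $\rho\leq 2\nu$ can fail for a fully linearizable system.

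\section{Problem formulation}
\label{sec:PF}

We use the notation of \cite{NR}; see \cite{bullo} for mechanical systems and \cite{Isidori,nij} for nonlinear control. All objects are $C^\infty$-smooth. Let $Q$ be an $n$-dimensional manifold with a symmetric affine connection $\nabla$, whose Christoffel symbols are $\Gamma^i_{jk}$. Vector fields $e,g_1,\ldots,g_m$ on $Q$ and a map $h:Q\to\mathbb R^m$ define the mechanical system
\begin{align}
\label{eq:ms}
\tag{$\mathcal{MSO}$}
\dot x=v,\qquad \dot v=-v^T\Gamma(x)v+e(x)+\sum_{r=1}^mg_r(x)u_r,\qquad y=h(x),
\end{align}
also written as $\dot z=F(z)+\sum_rG_r(z)u_r$ with $z=(x,v)\in\T Q$, and its virtual system
\begin{align*}
\dot x=e(x)+\sum_{r=1}^mg_r(x)u_r,\qquad y=h(x).
\end{align*}
For $k\geq0$, consider the $m\times m$ matrices, with rows indexed by $\ell$,
\begin{align*}
\mathbb D_k(x,v)=\big(L_{G_r}L_F^kh_\ell\big),\qquad D_k(x)=\big(L_{g_r}L_e^kh_\ell\big).
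\end{align*}
The entries of $\mathbb D_k$ are polynomial in $v$. Hence an entry vanishes near $(x_0,v_0)$ if and only if it vanishes for all $v$ and all $x$ near $x_0$. We then say that it vanishes around $x_0$.

\begin{definition}
Fix $x_0\in Q$. The relative degree $\rho_\ell$ is the least $k\geq 1$ such that the $\ell$-th row of $\mathbb D_{k-1}$ does not vanish identically around $x_0$. The relative half-degree $\nu_\ell$ is defined in the same way using $D_{k-1}$. A degree is $\infty$ if there is no such $k$. A finite degree is regular at a point if the corresponding row is nonzero at that point.
\end{definition}

If the degrees are finite, these rows form the decoupling matrices $\mathbb D(x,v)$ and $D(x)$. The classical condition for input-output linearization and decoupling around $z_0$ is $\rk\mathbb D(z_0)=m$, and (MR1) is $\rk D(x_0)=m$. A finite relative degree never exceeds the dimension of the state space \cite{Isidori}, so finite degrees satisfy $\rho_\ell\leq2n$ and $\nu_\ell\leq n$. We drop the indices when $m=1$.

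The following example shows that an output can be controlled in the virtual system and be completely insensitive to the control in the mechanical one.

\medskip
\textbf{Example 1:}
On the torus $Q=\mathbb S^1\times\mathbb S^1\times\mathbb S^1$, put $f=3-\cos x^1-\cos x^2$ and $\psi=2-\cos x^3$, and consider the Lagrangian
\begin{align*}
\mathcal L=\frac12\Big((\dot x^1)^2+(\dot x^2)^2+\frac{(\dot x^3)^2}{f}\Big)-f\psi .
\end{align*}
A torque $u$ is applied to the angle $x^2$ and the output is $y=x^1$. The Hamiltonian is
\begin{align*}
H=\tfrac12(p_1^2+p_2^2)+fI-ux^2,\qquad\text{where}\quad I=\tfrac12p_3^2+\psi(x^3).
\end{align*}
It has the twisted product form known from separation of variables \cite{cr}. For every control we get
\begin{align*}
\dot I=0,\qquad \ddot x^1=-I\sin x^1,\qquad \ddot x^2=-I\sin x^2+u .
\end{align*}
Thus every $L_F^kh$ is a function of $(x^1,v^1,I)$ and is annihilated by $G=\fp{}{v^2}$, so $\rho=\infty$. On the other hand, $g=\fp{}{x^2}$ and $e=-(\psi\sin x^1,\ \psi\sin x^2,\ f^2\sin x^3)^T$. Therefore
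\begin{align*}
L_eh=-\psi\sin x^1,\qquad L_e^2h=\psi^2\sin x^1\cos x^1+f^2\sin x^1\sin^2x^3 .
\end{align*}
It follows that $L_gh=L_gL_eh=0$ and $L_gL_e^2h=2f\sin x^1\sin x^2\sin^2x^3$. Hence $\nu=3$ at every $x_0$, and (MR1) holds on an open and dense set.

\section{Potential mechanical control systems}
\label{sec:MS}

We call \ms a \emph{potential system} if $\nabla$ is the Levi-Civita connection of a positive definite inertia matrix $M(x)$ and
\begin{align*}
e=-\grad V,\qquad g_r=\grad C_r
\end{align*}
for some functions $V,C_1,\ldots,C_m$ on $Q$. No relation between $h$ and the $C_r$ is assumed. A force or torque applied to a coordinate $x^i$ corresponds to $C_r=x^i$. In terms of the momenta $p=M(x)v$ and the kinetic energy $T(x,p)=\frac12p^TM^{-1}(x)p$, a potential system is given by Hamilton's equations for $H=T+V-\sum_ru_rC_r$. Its virtual system is
\begin{align}
\label{eq:virt}
\dot x=\fp{T}{p}(x,p)\qquad\text{evaluated at}\qquad p=-dV+\sum_{r=1}^mu_r\,dC_r .
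\end{align}

A potential system is \emph{Euclidean} around $x_0$ if its metric is flat there, that is, if $M(x)$ is the identity in suitable local coordinates. The Inertia Wheel Pendulum studied in \cite{NR} is Euclidean, since its inertia matrix is constant. So is the TORA3 system of \cite{NR}: replacing $x^2$ by $x^2+\frac{m_3l_3}{m_2+m_3}\sin x^3$ makes its metric a sum of three one-dimensional metrics.

The \emph{parallel connection} of two potential systems with $m$ inputs is the potential system on $Q'\times Q''$ given by $T=T'+T''$, $V=V'+V''$, $C_r=C_r'+C_r''$, and $h=h'+h''$. The two factors receive the same input and do not interact, so
\begin{align}
\label{eq:sum}
\mathbb D_k=\mathbb D_k'+\mathbb D_k'',\qquad D_k=D_k'+D_k''.
\end{align}

\section{Main results}
\label{sec:main}

\subsection{Independence of the two input-output maps}

\begin{definition}
Let $W_i(s)=\sum_{k\geq0}W_{i,k}s^{-k-1}$, $i=1,2$, be strictly proper real rational $m\times m$ matrices. The system \ms realizes the pair $(W_1,W_2)$ if
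\begin{align*}
\mathbb D_{2k}\equiv0,\qquad \mathbb D_{2k+1}\equiv W_{1,k},\qquad D_k\equiv W_{2,k}\qquad\text{for all }k\geq0 .
\end{align*}
\end{definition}

For analytic systems this says that, from every initial state, the output is the free response plus a fixed linear convolution of the input, see \cite{Isidori}. The transfer matrix is $W_1(s^2)$ for the mechanical system and $W_2(s)$ for the virtual one. A linear system $\ddot x=Ex+bu$, $y=cx$, realizes the pair $W_1=W_2=c(sI-E)^{-1}b$.

\begin{theorem}
\label{thm:ind}
For strictly proper real rational $m\times m$ matrices $W_1$, $W_2$, the following are equivalent:
\begin{enumerate}[(i)]
\item $(W_1,W_2)$ is realized by a mechanical system \ms;
\item $(W_1,W_2)$ is realized by an analytic potential system;
\item $W_1(s)-W_2(s)=O(s^{-3})$ as $s\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
\label{rem:eq}
If $W_1\neq W_2$, then $e$ has no zeros. Indeed, let $e(x_0)=0$ and $E=\fp ex(x_0)$. The values of $\mathbb D_k$ and $D_k$ at an equilibrium are the Markov parameters of the linear approximations, so
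\begin{align*}
\mathbb D_{2k+1}(x_0,0)=\big(dh_\ell(x_0)E^kg_r(x_0)\big)=D_k(x_0).
\end{align*}
The same standard identity gives $\rho_\ell\leq2\nu_\ell$ whenever $\nu_\ell$ is regular at an equilibrium. Regularity is essential here, since Example~1 has a stable equilibrium at the origin.
\end{remark}

\begin{proof}
Clearly (ii) implies (i).

Necessity of (iii). Assume (i). By \eqref{eq:a1} in the Appendix, $\mathbb D_1=D_0$. By \eqref{eq:a2}, the equality $\mathbb D_2\equiv0$ gives $\nabla dh_\ell(g_r,\cdot)=0$, and then \eqref{eq:a3} gives $\mathbb D_3(x,0)=D_1(x)$. Hence $W_{1,0}=W_{2,0}$ and $W_{1,1}=W_{2,1}$.

Sufficiency of (iii). Let $\mathcal R$ be the set of pairs realized by analytic potential systems. It is closed under addition, by \eqref{eq:sum}, and under the change of sign, since we may replace $h$ by $-h$.

\emph{Step 1: the basic block.} Fix a symmetric $d\times d$ matrix $S$, a $d\times m$ matrix $b$, and an $m\times d$ matrix $c$. For a symmetric $d\times d$ matrix $K$, put
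\begin{align*}
\Phi_K(s)=s\,c\,(s^2I-sS-K)^{-1}b .
\end{align*}
We claim that $(\Phi_{K_1},\Phi_{K_2})\in\mathcal R$ if $K_1$, $K_2$ are symmetric and $K_1+K_2$ is positive definite. Set $K=\frac12(K_1+K_2)$ and $\Lambda=\frac12(K_2-K_1)$. Take configurations $(\xi,\eta,\theta)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ and define
\begin{align*}
T&=\tfrac12p_\xi^Tp_\xi+\tfrac12p_\eta^TKp_\eta+p_\theta\,\xi^T\Lambda p_\eta+\tfrac12p_\theta^2,\\
V&=-\tfrac12\xi^TS\xi-\xi^T\eta-\theta,\qquad (C_1,\ldots,C_m)=\xi^Tb,\qquad h=c\,\xi .
\end{align*}
Let $Q$ be the open set $\{\xi^T\Lambda K^{-1}\Lambda\xi<1\}$. By the Schur complement, $T$ is positive definite on $Q$. Hamilton's equations include
\begin{align*}
\dot\xi&=p_\xi, & \dot p_\xi&=S\xi+\eta-p_\theta\Lambda p_\eta+bu,\\
\dot\eta&=Kp_\eta+p_\theta\Lambda\xi, & \dot p_\eta&=\xi,\qquad \dot p_\theta=1 .
\end{align*}
The function $\zeta=\eta-p_\theta\Lambda p_\eta$ therefore satisfies $\dot\zeta=(K-\Lambda)p_\eta=K_1p_\eta$, and we obtain the closed linear system
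\begin{align}
\label{eq:b1}
\ddot\xi=S\xi+\zeta+bu,\qquad\ddot\zeta=K_1\xi,\qquad y=c\,\xi .
\end{align}
To find the virtual system we substitute $p_\xi=S\xi+\eta+bu$, $p_\eta=\xi$, $p_\theta=1$ into \eqref{eq:virt}. Since $K+\Lambda=K_2$, this gives
\begin{align}
\label{eq:b2}
\dot\xi=S\xi+\eta+bu,\qquad\dot\eta=K_2\xi,\qquad y=c\,\xi .
\end{align}
The transfer matrices of \eqref{eq:b1} and \eqref{eq:b2} are $\Phi_{K_1}(s^2)$ and $\Phi_{K_2}(s)$, which proves the claim.

\emph{Step 2: removing positivity.} Let $K_1$, $K_2$ be arbitrary symmetric matrices, and let $K_0$ be a large positive multiple of $I$. By Step~1,
\begin{align*}
(\Phi_{K_1},\Phi_{K_2})=(\Phi_{K_1},\Phi_{K_0})+(\Phi_{K_0},\Phi_{K_2})-(\Phi_{K_0},\Phi_{K_0})\in\mathcal R .
\end{align*}

\emph{Step 3: the choice of the matrices.} By (iii), we can write
\begin{align*}
W_i(s)=s^{-1}J_0+s^{-2}J_1+s^{-2}c_i(sI-A_i)^{-1}b_i,\qquad i=1,2,
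\end{align*}
with the same $J_0$, $J_1$ for both values of $i$. Define
\begin{align*}
Z_1=\begin{pmatrix}0&c_1&0&J_1\\0&A_1&0&b_1\\c_2^T&0&A_2&b_2\\0&0&0&0\end{pmatrix},\quad
Z_2=\begin{pmatrix}0&0&c_2&J_1\\c_1^T&A_1&0&b_1\\0&0&A_2&b_2\\0&0&0&0\end{pmatrix},\quad
b=\begin{pmatrix}0\\0\\0\\I_m\end{pmatrix},
\end{align*}
and $c=(I_m\ \ 0\ \ 0\ \ J_0)$. Denote the four blocks of $(sI-Z_i)^{-1}b$ by $w_0,\ldots,w_3$. Then
\begin{align*}
w_3=s^{-1}I_m,\qquad w_i=s^{-1}(sI-A_i)^{-1}b_i,\qquad w_0=s^{-1}(c_iw_i+J_1w_3),
\end{align*}
so $c(sI-Z_i)^{-1}b=W_i(s)$. The matrix $Z_1-Z_2$ is skew-symmetric, hence $S=Z_i+Z_i^T$ does not depend on $i$. For $K_i=-Z_i^TZ_i$ we have
\begin{align*}
s^2I-sS-K_i=(sI-Z_i^T)(sI-Z_i).
\end{align*}
Moreover, $Z_i^Tb=0$, so $s(sI-Z_i^T)^{-1}b=b$. Consequently $\Phi_{K_i}=c(sI-Z_i)^{-1}b=W_i$, and $(W_1,W_2)\in\mathcal R$ by Step~2.
\end{proof}

The pairs $(s^{-3}I_m,0)$ and $(0,s^{-3}I_m)$ show that (MR1) is neither necessary nor sufficient for classical decoupling, even in the absence of singularities.

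\begin{corollary}
For every $m$ there is an analytic potential system with all $\rho_\ell=6$, $\mathbb D\equiv I_m$, and all $\nu_\ell=\infty$. There is also one with all $\nu_\ell=3$, $D\equiv I_m$, and all $\rho_\ell=\infty$.
\end{corollary}

\subsection{The possible pairs of degrees}

\begin{theorem}
\label{thm:pairs}
For every system \ms and each of its outputs, $(\rho_\ell,\nu_\ell)$ belongs to
\begin{align*}
\mathcal P=\{(2,1),\,(3,2),\,(4,2)\}\ \cup\ \{3,4,\ldots,\infty\}\times\{3,4,\ldots,\infty\}.
\end{align*}
Conversely, every $(\rho,\nu)\in\mathcal P$ occurs for an analytic potential system with $m=1$. The system can be chosen so that $\nu$, if finite, is regular everywhere, and $\rho$, if finite, is regular on an open and dense set (everywhere, if $\rho\geq6$ is even).
\end{theorem}

\begin{remark}
It follows that $\rho_\ell>2\nu_\ell$ requires $3\leq\nu_\ell\leq n$. If in addition $\rho_\ell$ is finite, it requires $7\leq\rho_\ell\leq2n$, so $n\geq4$. Example~1 and the example of Section~\ref{sec:lin} attain these two lower bounds on $n$.
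\end{remark}

\begin{proof}
Necessity. By \eqref{eq:a1}, we have $\rho_\ell\geq2$, with equality if and only if $\nu_\ell=1$. If $\rho_\ell\geq5$, then \eqref{eq:a2} and \eqref{eq:a3} at $v=0$ give $L_{g_r}L_eh_\ell=0$ for all $r$, so $\nu_\ell\geq3$. This leaves only the pairs of $\mathcal P$.

Sufficiency. We write $s^{-\infty}=0$ and use Theorem~\ref{thm:ind}. The pairs $(2,1)$ and $(4,2)$ come from $W_1=W_2=s^{-\nu}$. The pairs $(2k,\nu)$ with $3\leq k,\nu\leq\infty$ come from $W_1=s^{-k}$, $W_2=s^{-\nu}$.

For the remaining pairs, we first construct a system with degrees $(\rho,\infty)$ for any finite $\rho\geq3$. We use the Kaluza--Klein description of gyroscopic forces \cite{mr}. Let $k=\rho-1$ and let $\Omega$ be the $k\times k$ matrix whose only nonzero entries are $\Omega_{i,i+1}=1$ and $\Omega_{i+1,i}=-1$. On $\mathbb R^k\times\mathbb R$ take
\begin{align*}
\mathcal L=\tfrac12\dot\xi^T\dot\xi+\tfrac12\omega^2,\qquad\omega=\dot\theta+\tfrac12\xi^T\Omega\dot\xi,\qquad C=\xi^k,\qquad h=\xi^1 .
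\end{align*}
The equations of motion are $\dot\omega=0$ and $\ddot\xi=\omega\Omega\dot\xi+(0,\ldots,0,u)^T$. Hence $\mathbb D_{j+1}=\omega^j(\Omega^j)_{1k}$, which is $0$ for $j<k-1$ and $\omega^{k-1}$ for $j=k-1$. The relative degree is thus $\rho$, and it is regular where $\omega\neq0$. Since $e=0$ and $D_0=\mathbb D_1=0$, all $D_j$ vanish.

Now connect this system in parallel with a realization of $(0,s^{-\nu})$, where $3\leq\nu\leq\infty$. By \eqref{eq:sum}, the result has degrees $(\rho,\nu)$. For the pair $(3,2)$, take $\rho=3$ and use a realization of $(s^{-2},s^{-2})$ instead.
\end{proof}

\begin{corollary}
\label{cor:mr2}
Let $0\leq j<\nu_\ell<\infty$ and assume that $\nabla(dL_e^qh_\ell)=0$ for $0\leq q<j$. Then $(\rho_\ell-2j,\nu_\ell-j)\in\mathcal P$, and all such values occur in the class \ms. In particular:
\begin{enumerate}[(i)]
\item if $\nu_\ell\geq2$ and the last equation of (MR2) is omitted, then $\rho_\ell\in\{2\nu_\ell-1,2\nu_\ell\}$;
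\item if $\nu_\ell\geq3$ and the last two are omitted, then $\rho_\ell$ can take every value from $2\nu_\ell-3$ to $\infty$, even when (MR1) holds everywhere.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:a0} and induction, $L_F^{2q}h_\ell=L_e^qh_\ell$ and $L_F^{2q+1}h_\ell=dL_e^qh_\ell(v)$ for $q\leq j$. As $j<\nu_\ell$, we get $L_{G_r}L_F^kh_\ell=0$ for $k<2j$. Hence $(\rho_\ell-2j,\nu_\ell-j)$ are the degrees of the configuration output $L_e^jh_\ell$, and Theorem~\ref{thm:pairs} applies. Conversely, for $j\geq1$ take a system from Theorem~\ref{thm:pairs} with output $h$. Add the equations $\ddot w^1=w^2,\ldots,\ddot w^{j-1}=w^j$, $\ddot w^j=h(x)$, and use $w^1$ as the new output. Items (i) and (ii) are the cases $j=\nu_\ell-2$ and $j=\nu_\ell-3$.
\end{proof}

\subsection{Euclidean potential systems}

The counterexamples above rely on cancellations between different paths from the input to the output. We now show that in a Euclidean potential system the shortest paths cannot cancel.

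\begin{theorem}
\label{thm:flat}
Let \ms be a potential system that is Euclidean around $x_0$. Then
\begin{align*}
\rho_\ell\leq2\nu_\ell\qquad\text{for }1\leq\ell\leq m .
\end{align*}
If, moreover, all $\rho_\ell$ are finite and $\rk\mathbb D(x_0,0)=m$, then $\rho_\ell=2\nu_\ell$ for all $\ell$ and $D(x)=\mathbb D(x,0)$ around $x_0$. In particular, (MR1) then holds.
\end{theorem}

\begin{remark}
The functions $V$, $C_r$, $h_\ell$ are arbitrary and $x_0$ need not be an equilibrium. The bound is attained for every finite $\nu$ by a chain of $\nu$ masses joined by linear springs, actuated at one end and observed at the other.
\end{remark}

\begin{proof}
We use Euclidean coordinates, with the inner product $\ip{\cdot}{\cdot}$ and $\partial_j=\fp{}{x^j}$. Fix $\ell$ and $r$, drop these indices, and put
\begin{align*}
X=\grad h,\qquad Y=g=\grad C,\qquad A=\fp ex=-(\partial_i\partial_jV).
\end{align*}
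A \emph{word} $w$ is a composition of the operators $\partial_1,\ldots,\partial_n$, which act componentwise on vector fields, and of multiplication by $A$. Its \emph{weight} $|w|$ counts $1$ for each $\partial_j$ and $2$ for each $A$. Let $\mathcal X_k$ and $\mathcal Y_k$ be the modules over smooth functions generated by the fields $wX$ and $wY$, respectively, with $|w|\leq k$. They are zero for $k<0$. We have $\partial_j\mathcal X_k\subset\mathcal X_{k+1}$ and $A\mathcal X_k\subset\mathcal X_{k+2}$, and likewise for $\mathcal Y_k$.

Let $N$ be the least weight of a word $w$ such that $\ip{wX}{Y}$ does not vanish identically around $x_0$, with $N=\infty$ if there is none. We will prove that, around $x_0$:
\begin{enumerate}[(a)]
\item $L_GL_F^kh=0$ for $k\leq N$, and $L_gL_e^qh=0$ for $2q<N$;
\item if $N<\infty$, then $L_GL_F^{N+1}h(x,0)$ is $0$ for odd $N$ and is $L_gL_e^{N/2}h(x)$ for even $N$;
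\item if $N<\infty$, then $L_GL_F^{N+1}h$ does not vanish identically.
\end{enumerate}

These statements imply the theorem. Indeed, for a fixed $\ell$ let $N_\ell$ be the minimum of $N$ over all $r$. By (a) and (c), we have $\rho_\ell=N_\ell+2$ and $2(\nu_\ell-1)\geq N_\ell$, so $\rho_\ell\leq2\nu_\ell$. Suppose that the $\ell$-th row of $\mathbb D(x_0,0)$ is nonzero. By (a) and (b), $N_\ell$ is even and the $\ell$-th rows of $\mathbb D(x,0)$ and $D_{N_\ell/2}(x)$ coincide. Hence $\nu_\ell=N_\ell/2+1$, which gives the second assertion.

\emph{Step 1: proof of (a) and (b).} We have $L_F=\delta+e^j\fp{}{v^j}$, where $\delta=v^j\partial_j$. Let $P_k$ and $U_k$ be the gradients of $L_F^kh$ with respect to $v$ and $x$, respectively. Then $L_GL_F^kh=\ip{P_k}{Y}$ and
\begin{align*}
P_0=0,\qquad U_0=X,\qquad P_{k+1}=L_FP_k+U_k,\qquad U_{k+1}=L_FU_k+AP_k .
\end{align*}
A \emph{pattern} $\pi$ is a composition of the operators $\delta$, of weight $1$, and $A$, of weight $2$. Let $\mathcal X_k[v]$ denote the polynomials in $v$ with coefficients in $\mathcal X_k$. The operator $e^j\fp{}{v^j}$ maps $\mathcal X_k[v]$ into itself. By induction on $k$, therefore,
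\begin{align*}
P_{k+1}\equiv\sum_{|\pi|=k}a_\pi\,\pi X,\qquad U_k\equiv\sum_{|\pi|=k}b_\pi\,\pi X\qquad\mod\mathcal X_{k-1}[v],
\end{align*}
where $a_\emptyset=b_\emptyset=1$ and
\begin{align*}
a_{\delta\pi}=a_\pi+b_\pi,\qquad b_{\delta\pi}=b_\pi,\qquad a_{A\pi}=b_{A\pi}=a_\pi .
\end{align*}
All $a_\pi$ are positive, and $a_\pi=1$ for $\pi=A^q$. By the definition of $N$, we get $L_GL_F^kh=0$ for $k\leq N$ and, if $N<\infty$,
\begin{align}
\label{eq:lead}
L_GL_F^{N+1}h=\sum_{|\pi|=N}a_\pi\ip{\pi X}{Y}.
\end{align}
For the virtual system, the identity $\grad L_ef=e^j\partial_j\grad f+A\grad f$ yields
\begin{align*}
\grad L_e^qh\equiv A^qX\qquad\mod\mathcal X_{2q-1}.
\end{align*}
Hence $L_gL_e^qh$ vanishes for $2q<N$ and equals $\ip{A^qX}{Y}$ for $2q=N$. At $v=0$, only a pattern without $\delta$ can contribute to \eqref{eq:lead}. This proves (a) and (b).

It remains to prove (c). From now on $N<\infty$, and we work on a neighborhood of $x_0$ on which $\ip{wX}{Y}\equiv0$ for all $|w|<N$.

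\emph{Step 2: moving letters from $X$ to $Y$.} Let $\bar w$ denote the word $w$ written backwards. We claim that
\begin{align}
\label{eq:parts}
\ip{ww'X}{Y}=\pm\ip{w'X}{\bar wY}\qquad\text{if }|w|+|w'|\leq N,
\end{align}
with one factor $-1$ for each derivative in $w$. We use induction on the length of $w$. The letter $A$ can be moved across the inner product because it is symmetric. To move a letter $\partial_j$, differentiate the pairing in which this letter is omitted. That pairing has total weight less than $N$, so it vanishes identically by the induction hypothesis. This proves \eqref{eq:parts} and, in particular,
\begin{align}
\label{eq:orth}
\mathcal X_i\perp\mathcal Y_j\qquad\text{if }i+j<N .
\end{align}

\emph{Step 3: gradients of components.} For every word $w$ and every $1\leq l\leq n$,
\begin{align}
\label{eq:grad}
\grad\,(wX)^l\in\mathcal X_{|w|+1},\qquad\grad\,(wY)^l\in\mathcal Y_{|w|+1}.
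\end{align}
For the empty word, $\grad X^l=\partial_lX$ because $X$ is a gradient. Assume the claim for $X'=wX$. It holds for $\partial_jX'$ because $\grad$ commutes with $\partial_j$. The third derivatives of $V$ are symmetric, so
\begin{align*}
\grad\,(AX')^l=\sum_jA_{lj}\grad\,(X')^j+\partial_l(AX')-A\,\partial_lX'\ \in\ \mathcal X_{|w|+3},
\end{align*}
and the claim holds for $AX'$. The same argument applies to $Y$, which is also a gradient.

\emph{Step 4: the tensor of a pattern.} Fix a point $x$ and define the subspaces
\begin{align*}
\mathcal Z_i=\mathcal X_{i+1}(x)\cap\mathcal Y_{N-i}(x)\subset\mathbb R^n,\qquad 0\leq i\leq N-1 .
\end{align*}
If $i'\geq i+2$, then $(i+1)+(N-i')<N$. Thus \eqref{eq:orth} gives
\begin{align}
\label{eq:Z}
\mathcal Z_i\perp\mathcal Z_{i'}\qquad\text{if }|i-i'|\geq2 .
\end{align}

Let $\pi$ be a pattern of weight $N$ with $k$ letters $\delta$, numbered from right to left. Let $i_s$ be the weight of the part of $\pi$ to the right of the $s$-th letter $\delta$. The sequence $i_1<\cdots<i_k$ determines $\pi$. Since $A$ has weight $2$,
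\begin{align}
\label{eq:par}
i_s\equiv s-1\pmod 2 .
\end{align}
Define the tensor $\Theta_\pi\in(\mathbb R^n)^{\otimes k}$ by $\Theta_\pi(j_1,\ldots,j_k)=\ip{wX}{Y}(x)$, where $w$ is obtained from $\pi$ by replacing the $s$-th $\delta$ by $\partial_{j_s}$ for every $s$. Then $\ip{\pi X}{Y}=\ip{\Theta_\pi}{v^{\otimes k}}$ at $x$. We claim that
\begin{align}
\label{eq:slots}
\Theta_\pi\in\mathcal Z_{i_1}\otimes\cdots\otimes\mathcal Z_{i_k}.
\end{align}
To see this, fix all indices except $j=j_s$ and write $w=w''\partial_jw'$, where $|w'|=i_s$ and $|w''|=N-1-i_s$. Put $X'=w'X$ and $Y'=\overline{w''}\,Y$. By \eqref{eq:parts},
\begin{align*}
\ip{wX}{Y}=\pm\ip{\partial_jX'}{Y'}=\mp\ip{X'}{\partial_jY'},
\end{align*}
with a sign independent of $j$. The vector with these components, $1\leq j\leq n$, is thus
\begin{align*}
\pm\sum_l(Y')^l\grad\,(X')^l=\mp\sum_l(X')^l\grad\,(Y')^l .
\end{align*}
By \eqref{eq:grad}, the left side lies in $\mathcal X_{i_s+1}$ and the right side in $\mathcal Y_{N-i_s}$. So the vector lies in $\mathcal Z_{i_s}$. This holds for every $s$, which proves \eqref{eq:slots}.

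\emph{Step 5: proof of (c).} Let $\pi$, $\pi'$ be patterns of weight $N$, each with $k$ letters $\delta$, and let $(i_s)$, $(i'_s)$ be their sequences. For a permutation $\sigma$, let
\begin{align*}
\sigma\Theta_{\pi'}\in\mathcal Z_{i'_{\sigma(1)}}\otimes\cdots\otimes\mathcal Z_{i'_{\sigma(k)}}
\end{align*}
be the tensor $\Theta_{\pi'}$ with its factors permuted. Suppose that $\ip{\Theta_\pi}{\sigma\Theta_{\pi'}}\neq0$. By \eqref{eq:Z} and \eqref{eq:slots},
\begin{align}
\label{eq:match}
|i_s-i'_{\sigma(s)}|\leq1\qquad\text{for all }s .
\end{align}
The $s$ distinct numbers $i'_{\sigma(1)},\ldots,i'_{\sigma(s)}$ are then at most $i_s+1$, so $i'_s\leq i_s+1$. By symmetry, $i_s\leq i'_s+1$. By \eqref{eq:par}, the numbers $i_s$ and $i'_s$ have the same parity. Hence they are equal, and $\pi=\pi'$. Now \eqref{eq:match} says that $\sigma$ sends each letter $\delta$ of $\pi$ to itself or to an adjacent letter. So $\sigma$ preserves each maximal run of consecutive letters $\delta$. Partial derivatives commute, and therefore $\sigma\Theta_\pi=\Theta_\pi$.

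We have shown that $\ip{\Theta_\pi}{\sigma\Theta_{\pi'}}$ is always equal to $0$ or to $\|\Theta_\pi\|^2$, and so it is nonnegative. The part of \eqref{eq:lead} of degree $k$ in $v$ is $\ip{\Sym\Theta}{v^{\otimes k}}$. Here $\Theta=\sum a_\pi\Theta_\pi$, the sum runs over the patterns with $k$ letters $\delta$, and $\Sym$ is the orthogonal projection onto symmetric tensors. Since all $a_\pi$ are positive,
\begin{align*}
\|\Sym\Theta\|^2=\frac1{k!}\sum_{\sigma,\pi,\pi'}a_\pi a_{\pi'}\ip{\Theta_\pi}{\sigma\Theta_{\pi'}}\ \geq\ \frac1{k!}\sum_\pi a_\pi^2\,\|\Theta_\pi\|^2 .
\end{align*}
By the definition of $N$, there are points $x$ arbitrarily close to $x_0$ at which some $\Theta_\pi$ is nonzero. At each of them \eqref{eq:lead} is a nonzero polynomial in $v$. This proves (c).
\end{proof}

In the analytic Euclidean case, an output can be insensitive to the controls only for the obvious reason.

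\begin{corollary}
An analytic Euclidean potential system has $\rho_\ell=\infty$ if and only if there are Euclidean coordinates $(x',x'')$ around $x_0$ in which $V=V'(x')+V''(x'')$, $h_\ell=h_\ell(x')$, and $C_r=C_r(x'')$ for all $r$.
\end{corollary}

\begin{proof}
Sufficiency is clear. For necessity, work on a small ball and let $E(x)$ be the span of the vectors $(wX)(x)$ over all words $w$. If a constant vector $a$ is orthogonal to $E(x)$, then every function $\ip{a}{wX}$ has zero Taylor series at $x$ and so vanishes on the ball. Hence $E(x)=E$ does not depend on $x$. We have $\grad h_\ell\in E$ and $A(x)E\subset E$. By (c), $N=\infty$ for every $r$, so $\grad C_r\in E^\perp$. Take coordinates $x'$ on $E$ and $x''$ on $E^\perp$.
\end{proof}

At the opposite extreme, when no sectional curvature vanishes, the inequality holds for a simpler reason.

\begin{proposition}
\label{prop:curv}
Let $\nabla$ be the Levi-Civita connection of a Riemannian metric none of whose sectional curvatures at $x_0$ is zero. Assume that $dh_\ell(x_0)\neq0$ and that $g_r(x_0)\neq0$ for some $r$. Then, whether or not the forces are potential, $\rho_\ell\leq4$, and hence $\rho_\ell\leq2\nu_\ell$.
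\end{proposition}

\begin{proof}
Write $h=h_\ell$ and $g=g_r$, and suppose that $\rho_\ell\geq5$. By \eqref{eq:a1}--\eqref{eq:a3}, around $x_0$ we have
\begin{align*}
dh(g)=0,\qquad\nabla dh(g,\cdot)=0,\qquad\nabla^3h(g,v,v)+2\nabla^3h(v,v,g)=0 .
\end{align*}
For any vector field $a$, the second identity gives
\begin{align*}
\nabla^3h(a,g,g)=L_a\big(\nabla dh(g,g)\big)-2\nabla dh(g,\nabla_ag)=0 .
\end{align*}
Differentiating the third identity with respect to $v$, at $v=g$ and in the direction $a$, then gives $\nabla^3h(g,a,g)=0$. By \eqref{eq:ricci}, $dh(R(a,g)g)=0$. Take $a=\grad h$. The nonzero orthogonal vectors $\grad h(x_0)$ and $g(x_0)$ then span a plane of zero curvature, which is a contradiction. The last assertion follows from Theorem~\ref{thm:pairs}.
\end{proof}

\section{Examples}
\label{sec:ex}

Theorem~\ref{thm:flat} has four assumptions: the metric is flat, it is positive definite, $e$ is a gradient, and the $g_r$ are gradients. Example~1 satisfies all of them except flatness. Each of the next three examples violates just one of the others and has $\rho>2\nu$.

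\subsection{A non-potential uncontrolled force}

On Euclidean $\mathbb R^6$, with $C=x^4$, consider
\begin{align}
\label{eq:ex2}
\begin{split}
&\ddot x^1=1,\qquad\ddot x^2=x^3,\qquad\ddot x^3=x^4,\qquad\ddot x^4=u,\\
&\ddot x^5=2x^1x^3+x^6,\qquad\ddot x^6=4x^3-x^1x^4,\qquad y=x^1x^2-x^5 .
\end{split}
\end{align}
We calculate
\begin{align*}
L_F^2h=x^2+2v^1v^2-x^1x^3-x^6,\qquad L_F^3h=3v^2+v^1x^3-x^1v^3-v^6,\qquad L_F^4h=0 .
\end{align*}
No $L_F^kh$ contains $v^4$, so $\rho=\infty$. For the virtual system, $L_eh=x^2-x^1x^3-x^6$, $L_e^2h=-4x^3$, and $L_e^3h=-4x^4$, so $\nu=4$.

\subsection{An indefinite kinetic energy}

We apply Bateman's doubling \cite{bateman} to \eqref{eq:ex2}. On $\mathbb R^6\times\mathbb R^6$, take $\mathcal L=\dot{\bar x}^T\dot x+\bar x^Te(x)$ and $C=\bar x^4$, with $e(x)$ and $h(x)$ as in \eqref{eq:ex2}. The inertia matrix is constant, of signature $(6,6)$, and all forces are potential. The equations for $x$, in both the mechanical and the virtual system, are those of the previous example. Hence $(\rho,\nu)=(\infty,4)$.

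\subsection{A non-potential control force}

Use Euclidean coordinates $(\alpha,\beta,q_1,q_2,q_3)$ with $\alpha>0$; here superscripts denote powers. Put
\begin{align*}
V=\frac{\beta}{3\alpha^3}-q_1q_2-q_2q_3,\qquad g=\alpha^2\fp{}{\beta}+\fp{}{q_2}+\frac{4\beta}{\alpha^5}\fp{}{q_3},\qquad h=\frac{\alpha^3}3-q_1 .
\end{align*}
Successive differentiation gives $L_Fh=\alpha^2\dot\alpha-\dot q_1$ and
\begin{align*}
L_F^2h&=2\alpha\dot\alpha^2+\beta\alpha^{-2}-q_2,\\
L_F^3h&=2\dot\alpha^3+2\beta\dot\alpha\alpha^{-3}+\dot\beta\alpha^{-2}-\dot q_2,\\
L_F^4h&=2\beta^2\alpha^{-7}-\tfrac13\alpha^{-5}-q_1-q_3=:\varphi .
\end{align*}
All these functions are annihilated by $G$. The configuration function $\varphi$ satisfies $L_g\varphi=0$ and $\nabla d\varphi(g,\cdot)=\alpha^2\,d(4\beta\alpha^{-7})\neq0$. By \eqref{eq:a1} and \eqref{eq:a2} it has relative degree $3$, so $\rho=7$. For the virtual system,
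\begin{align*}
L_eh=\beta\alpha^{-2}-q_2,\qquad L_e^2h=\varphi-4\beta^2\alpha^{-7}.
\end{align*}
Thus $L_gh=L_gL_eh=0$ and $L_gL_e^2h=-8\beta\alpha^{-5}$, so $\nu=3$.

\subsection{A fully linearizable system}
\label{sec:lin}

Example~1 and the systems built for Theorem~\ref{thm:ind} have uncontrollable parts. In the class \ms, the inequality can also fail for a controllable and observable system. Consider
\begin{align*}
\ddot x^1=x^2-\tfrac12(v^3)^2,\qquad\ddot x^2=x^3+(x^4)^2+v^3v^4,\qquad\ddot x^3=x^4,\qquad\ddot x^4=u,
\end{align*}
with $y=x^1$. Then $L_F^3h=v^2-x^4v^3$ and $L_F^4h=x^3$. The functions $h,L_Fh,\ldots,L_F^7h$ are therefore global coordinates, in which the system reads $y^{(8)}=u$. So $\rho=8=2n$. However, $L_eh=x^2$ and $L_e^2h=x^3+(x^4)^2$, so $\nu=3$.

Moreover, $\mathrm{span}\{g,[e,g]\}=\mathrm{span}\{\fp{}{x^4},\,\fp{}{x^3}+2x^4\fp{}{x^2}\}$ is nowhere involutive. Thus feedback linearizability of a mechanical system does not imply that of its virtual system, a relation asked about in the conclusions of \cite{tac}.

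\section{Conclusions}

We have found all pairs formed by the relative degree and the relative half-degree of a mechanical control system. Among linear input-output maps with rational transfer matrices, the virtual system fixes two Markov parameters of the mechanical system and no more, even for Lagrangian systems with potential forces. The half-degree condition (MR1) of \cite{NR} therefore cannot be used on its own, and (MR2) can be shortened by its last equation, but not by its last two, if $\nu_\ell$ is still to bound $\rho_\ell$. The bound $\rho_\ell\leq2\nu_\ell$ does hold for Euclidean potential systems, and for the metrics of nonvanishing sectional curvature in Proposition~\ref{prop:curv}. We have not determined the least number of degrees of freedom needed for each pair $(\rho,\nu)$, nor all metrics for which the bound holds.

\section{Appendix}

Let $h$ be a function on $Q$. Since the connection is symmetric, so is the tensor $\nabla dh$. Put $\nabla^3h(a,b,c)=(\nabla_a\nabla dh)(b,c)$. This tensor is symmetric in $b$, $c$ and satisfies the Ricci identity
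\begin{align}
\label{eq:ricci}
\nabla^3h(a,b,c)-\nabla^3h(b,a,c)=-dh\big(R(a,b)c\big),
\end{align}
where $R$ is the curvature tensor. Along the integral curves of $F$ we have $\nabla_{\dot x}\dot x=e$, and hence
\begin{align}
\label{eq:a0}
\begin{split}
L_Fh&=dh(v),\qquad L_F^2h=\nabla dh(v,v)+L_eh,\\
L_F^3h&=\nabla^3h(v,v,v)+2\nabla dh(e,v)+dL_eh(v).
\end{split}
\end{align}
For $G=g^i\fp{}{v^i}$, the operator $L_G$ differentiates with respect to $v$ in the direction $g$. Therefore
\begin{align}
L_Gh&=0,\qquad L_GL_Fh=L_gh,\label{eq:a1}\\
L_GL_F^2h&=2\nabla dh(g,v),\label{eq:a2}\\
L_GL_F^3h&=L_gL_eh+2\nabla dh(g,e)+\nabla^3h(g,v,v)+2\nabla^3h(v,v,g).\label{eq:a3}
\end{align}

\end{document}
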